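# High-Dimensional Bayesian Optimization with Unknown Important Variables: The Optimal Value and a Linear-Time Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Variable selection methods for Bayesian optimization (BO) assume that a few inputs matter and the others matter little. Their guarantees require the others to be irrelevant, or contain a residual that grows with their number. We treat arbitrary profiles of importance. For a Gaussian process with a squared exponential kernel, we determine up to a constant factor the largest expected value that any algorithm can find with $N$ noisy evaluations. The formula holds for every dimension $D$, every budget and all length scales. We then give an algorithm that does not know the length scales and attains a constant fraction of this value, at the cost of a factor $\log\log N$ in the budget. A version that runs in $O(ND)$ time is within a factor $O(\sqrt{\log\log N})$ of every algorithm with the same budget, including those that know the length scales and have unlimited computation. No constant depends on $D$.

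## 1 Introduction

We consider the maximization of an expensive function $f$ on $[-1,1]^D$ from $N$ evaluations $y^t=f(x^t)+\epsilon^t$. The errors are independent $\mathcal N(0,\sigma^2)$ variables, with $\sigma>0$ known. The function is drawn from a centered Gaussian process (GP) with kernel
$$\exp\Big(-\frac12\sum_{j=1}^D\rho_j^2(x_j-x_j')^2\Big).$$
The inverse length scale $\rho_j\ge0$ measures the importance of variable $j$.

When $D$ is large, a natural strategy is to find the important variables and treat the others cheaply. VS-BO (Shen and Kingsford, 2021) does this with gradient-based importance scores and an evolution strategy. It is designed to be fast and to need no prior knowledge of the important set. Its analysis, however, concerns a simplified algorithm that is told this set. If $D-d$ variables have relative importance $\alpha$, the bound on the average regret contains a residual proportional to $\alpha(D-d)$, which no budget reduces.

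This leaves three questions. How large a value can be found for a given profile $\rho$? What is lost by not knowing which variables are important? What is lost by insisting on a fast algorithm?

To state the answers, define
$$V_N(\rho)=\sup\ \mathbb E f(\hat x).$$
The supremum is over all randomized adaptive algorithms that know $\rho$, make $N$ evaluations and output a point $\hat x$. A blind guess has value $0$, and $V_N$ increases to $V_\infty=\mathbb E\max f$.

Theorem 5.1 gives $V_N(\rho)$ up to a constant factor. Theorem 5.2 shows that ignorance of $\rho$ and a linear running time together cost at most a factor $O(\sqrt{\log\log N})$. Neither theorem assumes sparsity or a gap between important and unimportant variables. In the model with two levels of importance, polynomial budgets reach a constant fraction of the optimum exactly when $\alpha=O(D^{-1/2})$ (Corollary 6.1).

Throughout, $c$ and $C$ are positive constants that depend only on $\sigma$, and $\asymp$ means equality up to such constants. We write $|\cdot|$ for the Euclidean norm, $\circ$ for the entrywise product, and $\log_+=\max(0,\log)$.

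## 2 Related work

The standard analysis of BO bounds regret through the maximum information gain (Srinivas et al., 2010). Bayesian regret of order close to $\sqrt N$ is known in fixed dimension (Scarlett, 2018; Iwazaki, 2025), with constants that depend on the dimension and the length scales. The lower bounds of Scarlett et al. (2017) concern worst-case functions, also in fixed dimension.

Chen et al. (2012) and Tyagi and Gärtner (2013) treat functions that depend on a few unknown variables and ignore the rest. For functions that satisfy such an assumption only approximately, the bounds for dropout (Li et al., 2017), VS-BO and random embeddings (Qian et al., 2026) contain an approximation term.

Another line of work finds empirically that standard BO performs well when the length scales grow like $\sqrt D$ (Hvarfner et al., 2024), and that linear surrogates are competitive (Doumont et al., 2025). Our theorems give counterparts of both observations. For the related problem of optimizing spin glasses, Huang and Sellke (2021) prove hardness for Lipschitz algorithms. Our upper bound on $V_N$ restricts only the number of evaluations. We know of no earlier matching bounds that are uniform in $D$, $N$ and $\rho$.

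Our algorithm reuses several known devices:

- hashing variables into buckets (Tyagi and Gärtner, 2013; Nayebi et al., 2019);
- random sign perturbations (Spall, 1992);
- gradient-based importance scores (Paananen et al., 2019; Shen and Kingsford, 2021);
- boxes whose sides follow the length scales (Eriksson et al., 2019).

The upper bound uses a trace inequality of King (2003). Lemma B.1 is a real-variable, operator-valued relative of the bounds for Husimi functions in Lieb (1978) and De Palma (2018).

## 3 Framework of the algorithm

An *$r$-field of amplitude $A$* is $A$ times a GP as in Section 1, with inverse length scales $r$. Put $L=\lceil2\log^2N\rceil$ and $B_*=\lfloor c_*N/\log\log N\rfloor$, where $c_*$ is a small constant. For an integer $B$, let
$$\Lambda_B=\{2^iB^{-1/2}:i=0,1,\dots\}\cap(0,2].$$
The subroutines of Algorithm 1 are described in the three subsections below.

**Algorithm 1.** Run one of the following branches, chosen uniformly at random.

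1. *Dropout.* Draw $h$ uniformly from $\{0,1\}^D$ and return $\mathrm{Ascent}(f,h,N)$.
2. *Random search.* Evaluate $\lfloor\sqrt N\rfloor$ uniform points $\lfloor\sqrt N\rfloor$ times each. Return the point with the best average.
3. *Selection.*
   - (a) Split the variables to obtain the fields $F_S$.
   - (b) Hash into $B=B_*$ buckets and run Algorithm 2. For each $\lambda\in\Lambda_B$, form the candidate $\mathrm{Ascent}(F_\emptyset,h^\lambda,T_\lambda)$. Here $T_\lambda=B$ if $\lambda\le LB^{-1/2}$, and $T_\lambda=\lceil B/L\rceil$ otherwise.
   - (c) For each power of two $B\in[L^{10},N^{1/100}]$, hash into $B$ buckets and run Algorithm 2. For each $\lambda\in\Lambda_B$, form the two candidates $\mathrm{Taylor}(F_\emptyset,h^\lambda)$.
   - (d) Evaluate $F_\emptyset$ at each candidate $\lfloor\sqrt N\rfloor$ times. Return the candidate with the best average, completed by uniform random signs on the reserved groups.

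The *fast version* omits step 3(c).

### 3.1 Independent fields from one function

Assign each variable independently and uniformly to one of five groups $U_1,\dots,U_4,W$. The first four groups are reserved. For $\eta\in\{\pm1\}^4$, let $f(\eta,x_W)$ be the value of $f$ when every variable of $U_i$ equals $\eta_i$. For $S\subseteq\{1,\dots,4\}$, put
$$F_S(x_W)=\frac1{16}\sum_\eta f(\eta,x_W)\prod_{i\in S}\eta_i .$$
Let $E_i=|\rho_{U_i}|^2$. Group $U_i$ contributes the factor $\frac12(1+e^{-2E_i})+\frac12(1-e^{-2E_i})\eta_i\eta_i'$ to the kernel. Hence the $F_S$ are independent $\rho_W$-fields, with squared amplitudes
$$A_S^2=\prod_{i\in S}\frac{1-e^{-2E_i}}2\prod_{i\notin S}\frac{1+e^{-2E_i}}2 .$$
Always $A_\emptyset\ge1/4$. If every $E_i\ge1/200$, then every $A_S\ge A_0:=(1-e^{-1/100})^2/4$.

Sixteen evaluations of $f$ give one evaluation of each $F_S$, with independent errors of variance $\sigma^2/16$. We select variables using the fifteen fields with $S\ne\emptyset$, and we optimize the independent field $F_\emptyset$.

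To *hash*, assign each variable of $W$ independently and uniformly to one of $B$ buckets, and give all variables in bucket $b$ the same value $z_b$. Each $F_S$ becomes an $r$-field on $[-1,1]^B$, where $r_b^2$ is the sum of $\rho_j^2$ over the bucket.

### 3.2 Variable selection

Important variables hide less important ones, because a step long enough to detect the latter decorrelates the function through the former. We therefore remove variables in decreasing order of importance.

A *probe* of size $h$ on a set $\mathcal A$ of buckets draws uniform signs $\xi_b$. It sets $z_b=h\xi_b$ on $\mathcal A$ and $z_b=0$ elsewhere, and returns noisy values $y_S$ of $(F_S(z)-F_S(-z))/2$ for all $S\neq\emptyset$. A probe costs 32 evaluations and has noise variance $\sigma_1^2=\sigma^2/32$.

**Algorithm 2.** Start with $\mathcal A=\{1,\dots,B\}$ and all $\theta_b=B^{-1/2}$. For each level $\theta=2^iB^{-1/2}$, with $i=L,L-1,\dots,1$:

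1. Set $h=\min(1,\theta^{-1}\sqrt{L/B})$.
2. *Test.* Make $\lceil\sqrt B\rceil$ probes. If the average of $y_S^2$ exceeds $\sigma_1^2+A_0^2/40$ for some $S$, halve $h$ and repeat the test.
3. Make $T=\lceil K_1\log L/(h\theta)^2\rceil$ new probes. Give each $b\in\mathcal A$ the score $\max_S|(hT)^{-1}\sum_ty_S^t\xi_b^t|$.
4. Remove from $\mathcal A$ every $b$ whose score is at least $\theta$, and set $\theta_b=\theta$.

Abort if $K_2B\log L$ probes have been used. Output the vectors $h^\lambda$ defined by $h_b^\lambda=\min(1,\lambda/\theta_b)$.

Here $K_1$ and $K_2$ are large constants. Write $r_b^\lambda=\min(r_b,\lambda)$. The next proposition says that rescaling by $h^\lambda$ approximately caps the importance of every bucket at $\lambda$.

**Proposition 3.1.** *Let $L$ exceed a constant, $B\ge L^{10}$, $\max_b r_b\le2^LB^{-1/2}$, and $A_S\ge A_0$ for all $S$. Fix $\lambda\ge B^{-1/2}$ and weights $\omega_b\ge0$, and put $s=r\circ h^\lambda$. For a constant $C_1\ge1$, with probability at least $1/2$,*
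$$|s|^2\le C_1|r^\lambda|^2\qquad\text{and}\qquad\sum_b\omega_b\mathbf 1\{s_b\ge r_b^\lambda/C_1\}\ge\frac12\sum_b\omega_b .$$

The proof is in Section D of the appendix.

### 3.3 Optimizing the rescaled variables

$\mathrm{Ascent}(F,h,T)$ observes $F$ at $h\circ\xi^t$ for $T$ uniform sign vectors $\xi^t$. It forms $Y=\sum_ty^t\xi^t$ and returns $h\circ\mathrm{sign}(Y+Z)$, where $Z$ is an independent standard Gaussian vector.

$\mathrm{Taylor}(F,h)$ works with $F^h(z)=F(h\circ z)$ on $[-1,1]^B$. Let $q=\lfloor\log N/(20\log B)\rfloor$ and $\delta=B^{-2}$. Let $\Delta_b$ be the central difference quotient in coordinate $b$ with step $\delta$. The polynomial
$$P(z)=\sum_{i=0}^q\frac1{i!}\Big[\Big(\sum_bz_b\Delta_b\Big)^iF^h\Big](0)$$
involves at most $(2B+1)^q\le B^{2q}$ values of $F^h$. The routine replaces each value by an average of $B^{8q}$ observations. It returns $h\circ\arg\max P$ and $h\circ\arg\max(-P)$, with a common rule for ties.

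## 4 Computational complexity analysis

**Proposition 4.1.** *For small $c_*$ and large $N$, Algorithm 1 makes at most $N$ evaluations. The fast version uses $O(ND)$ arithmetic operations and random draws.*

The proof is in Section E of the appendix. The fast version fits no GP and optimizes no acquisition function. We claim no time bound for step 3(c), which maximizes a polynomial.

## 5 Optimal value analysis

The formula for $V_N$ has two terms. The first is the gain from one ascent step:
$$G_T(\rho)=\max\Big\{\sum_j\psi_T(a_j):0\le a\le\rho,\ |a|\le1\Big\},\qquad\psi_T(a)=\min(1,a,a^2\sqrt T).$$
The second is the gain from searching among many distinguishable points. Put
$$\beta(u)=\sqrt{\frac{\log N}{2\log(2+u)}},$$
and call $u\ge0$ *feasible* if
$$u^2\le\sum_j\log_+(u\rho_j)\qquad\text{and}\qquad u^2\le\log N+\sum_j\log_+\min\big(u\rho_j,\beta(u)\big).\tag{1}$$
Let $\Psi_N(\rho)$ be the supremum of the feasible $u$. A feasible $u$ has $u^2\le\log N$ or $\beta(u)>1$, so $\Psi_N\le\sqrt N$.

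**Theorem 5.1.** *For all $D,N\ge1$ and all $\rho\in[0,\infty)^D$,*
$$V_N(\rho)\asymp G_N(\rho)+\Psi_N(\rho).$$

The upper bound is proved in Section B of the appendix and the lower bound in Section C.

Informally, reaching height $u$ requires resolution $1/u$, at which variable $j$ offers about $u\rho_j$ positions. The second condition in (1) says that an algorithm can exploit only about $\beta(u)$ of them per variable, apart from a choice among $N$ separate regions.

**Theorem 5.2.** *There is a constant $N_0$ such that the following holds for all $N\ge N_0$, all $D$, and all $\rho$ with $|\rho|\le N^{\log N}$. Algorithm 1, which does not use $\rho$, satisfies*
$$\mathbb Ef(\hat x)\ge c\,V_{\lfloor N/\log\log N\rfloor}(\rho).\tag{2}$$
*Both Algorithm 1 and its fast version satisfy*
$$\mathbb Ef(\hat x)\ge\frac{c\,V_N(\rho)}{\sqrt{\log\log N}}.\tag{3}$$

The proof is in Section E of the appendix. There is no factor $\log D$, because the algorithm estimates the importance of buckets and never has to name an individual variable. The bound on $|\rho|$ serves only to give Algorithm 2 a starting level.

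## 6 Important and unimportant variables

**Corollary 6.1.** *Fix $d\ge1$. Let $D\ge2d$, with $\rho_j=1$ for $j\le d$ and $\rho_j=\alpha\in(0,1]$ for $j>d$. The following hold with constants depending on $d$ and $\sigma$, also for $N=\infty$.*

*(a) If $\alpha^2D\le1$, then $V_N\asymp1+\alpha D\min(1,\alpha\sqrt N)$.*

*(b) If $\alpha^2D\ge1$ and $N\ge D$, then*
$$V_N^2\asymp D\log\Big(1+\min\Big(\alpha^2D,\frac{\log N}{\log D}\Big)\Big).$$

The proof is in Section F of the appendix. There are three regimes.

- **$\alpha=O(1/D)$.** Freezing the unimportant variables, as in the analysis of VS-BO, loses at most a constant factor.
- **$1/D\ll\alpha\le D^{-1/2}$.** Freezing them yields a vanishing fraction of the optimum. A budget of order $\alpha^{-2}$ is necessary and sufficient for a constant fraction.
- **$\alpha\gg D^{-1/2}$.** A constant fraction requires $N\ge D^{(\alpha^2D)^{\Omega(1)}}$, which is superpolynomial.

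Each query is the output of an algorithm with fewer than $N$ evaluations. Hence the cumulative regret $R_N$ of any algorithm satisfies $\mathbb ER_N/N\ge V_\infty-V_N$. In the third regime this is $(1-o(1))\mathbb E\max f$ for every polynomial budget.

## 7 Conclusion

We determined the value that BO can reach for every profile of length scales. Discovering the important variables costs at most a factor $\log\log N$ in the budget, whatever the dimension.

The results have several limitations. They control the attained value up to a factor, and do not give vanishing additive regret. The constants are large, and we have not tested the algorithm. The proofs use the product form of the squared exponential kernel, so Matérn kernels are not covered. We do not know whether the factor $\log\log N$ is necessary.

# Appendix

## A Gaussian preliminaries

For $x\in\mathbb R^n$, let $k_x=(e^{-|x|^2/2}x^\nu/\sqrt{\nu!})_{\nu\in\mathbb N^n}$. This is a unit vector in $H_n=\ell^2(\mathbb N^n)$, and $\langle k_x,k_{x'}\rangle=e^{-|x-x'|^2/2}$. Hence
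$$\tfrac12\min(1,|x-x'|)\le\|k_x-k_{x'}\|\le\min(\sqrt2,|x-x'|).\tag{4}$$
If $g$ is an isonormal Gaussian process on $H_n$, then $z\mapsto g(k_{r\circ z})$ is an $r$-field of amplitude 1. Let $M(s)$ be the expected maximum of $g(k_x)$ on the box $\prod_j[-s_j,s_j]$.

We use three standard facts about centered Gaussian processes (Adler and Taylor, 2007).

- *Sudakov–Fernique:* increasing all $L^2$ increments does not decrease the expected supremum.
- *Sudakov:* $n$ variables at mutual $L^2$ distance at least $1/2$ have expected maximum at least $c\sqrt{\log n}$.
- *Concentration:* an $a$-Lipschitz function of standard Gaussians is sub-Gaussian about its mean, with variance proxy $a^2$.

Suppose an algorithm observes $g(\varphi_t)$ at adaptively chosen vectors $\varphi_t$, with noise variance $\sigma^2\ge0$. The Gaussian update formulas give the posterior mean $\mu_t$ and the posterior covariance $I-X_t$ in the form
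$$\mu_t=\sum_{i\le t}\zeta_iw_i,\qquad X_t=\sum_{i\le t}w_iw_i^*.$$
Here $w_t$ is determined before observation $t$, and $\zeta_t$ is standard normal given the past. For every fixed orthogonal projection $\Pi$,
$$0\preceq X_t\preceq I,\quad\operatorname{rank}X_t\le t,\quad\sigma^2X_t\preceq\sum_{i\le t}\varphi_i\varphi_i^*,\quad\mathbb E\|\Pi\mu_t\|^2=\mathbb E\operatorname{Tr}\Pi X_t.\tag{5}$$
In particular, $V_N\le\mathbb E\|\mu_N\|\le\sqrt N$.

**Lemma A.1.** *There is a constant $K_0\ge4$ such that the following hold for all $u>0$ and all $s$.*

*(a) If $\sum_j\log(1+us_j)\le2u^2$, then $M(s)\le7u$.*

*(b) Suppose $\sum_j\log_+(us_j)\ge u^2$ and $n=\#\{j:us_j>1\}\le u^2/K_0$. Then the maximum over $\lceil e^{u^2/8}\rceil$ independent uniform points of the box has expectation at least $cu$.*

*(c) If $\sum_j\log(1+us_j)\ge\varepsilon u^2$ with $0<\varepsilon\le2$, then $M(s)\ge c\varepsilon u$.*

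*Proof.* (a) Cut each nonzero side $j$ into $\lceil us_j\rceil$ equal intervals. This gives at most $e^{2u^2}$ cells, with half-widths $a_j\le\min(s_j,1/u)$. Since $\min(1,y)\le\log(1+y)/\log2$, we have $\|a\|_1\le3u$ and $|a|^2\le3$.

On the cell with center $o$, consider $Z_o+\langle Z_o',x-o\rangle$, where all coefficients are independent standard Gaussians. By (4), this process has larger increments than $g(k_x)$. Its maximum on one cell has mean at most $3u$ and is 2-Lipschitz in the coefficients. Hence $M(s)\le3u+2\sqrt{4u^2}$.

(b) Here $n\ge1$, so $u^2\ge K_0$. The unit ball of $\mathbb R^n$ has volume at most $(2\pi e/n)^{n/2}$. Two uniform points are therefore within distance 1 with probability at most $(2\pi eu^2/n)^{n/2}e^{-u^2}$, which is at most $e^{-u^2/2}$ for large $K_0$. So the sample is 1-separated with probability at least $1/2$. Apply Sudakov's inequality on this event. On its complement the conditional expected maximum is nonnegative.

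(c) By concavity, replacing $u$ by $\varepsilon u/2$ reduces the claim to $\varepsilon=2$. If $\sum_j\min(1,us_j)\le u^2/K_0$, then (b) applies, because
$$\log(1+y)\le\log_+y+\min(1,y).\tag{6}$$
Otherwise choose $0\le a\le\min(s,1/u)$ with $\|a\|_1=u/K_0$. Then $|a|^2\le1/4$. By (4), comparison with a linear process gives $M(s)\ge M(a)\ge c\|a\|_1$. ∎

**Lemma A.2.** *Let $v_1,\dots,v_n$ be real numbers, and let $\hat\imath$ maximize $v_i+e_i$, where the $e_i$ are independent $\mathcal N(0,\tau^2)$ variables. Then*
$$\mathbb Ev_{\hat\imath}\ge\max\Big(\frac1n\sum_iv_i,\ \max_iv_i-\tau\sqrt{2\log n}\Big).$$

*Proof.* Exchanging two errors shows that a larger $v_i$ is at least as likely to be selected. This gives the first bound. The second follows from $v_{\hat\imath}\ge\max_i(v_i+e_i)-\max_ie_i$. ∎

## B Proof of the upper bound in Theorem 5.1

The first lemma bounds the volume of the region on which $N$ observations can be informative. We write $\|\cdot\|_\ell$ for the Schatten norm.

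**Lemma B.1.** *Let $m\ge2$ and $\ell=\max(2,\log m)$. Let $H$ be a separable Hilbert space, and let $X\succeq0$ have finite rank on $H\otimes H_n$. Put $X(z)=(I\otimes k_z)^*X(I\otimes k_z)$. Then*
$$\int_{\mathbb R^n}\|X(z)\|_\ell^m\,dz\le(C/\sqrt m)^n\|X\|_\ell^m .$$

*Proof.* Since $k_z=\bigotimes_jk_{z_j}$, we can integrate one coordinate at a time. It suffices to treat $n=1$.

*The scalar case.* Let $Y\succeq0$ on $H_1$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ with $\sum_i\lambda_i^\ell=1$, and orthonormal eigenvectors $e_i$. Write $e_i(z)=\langle e_i,k_z\rangle$ and $v(z)=\langle k_z,Yk_z\rangle\le1$. We claim that
$$\int v^m\le C/\sqrt m.\tag{7}$$
For an integer $j\ge1$ we have $e_i(z)^j=\langle e_i^{\otimes j},k_z^{\otimes j}\rangle$. Convolution with $e^{-jz^2/2}$ has norm $\sqrt{2\pi/j}$ on $L^2(\mathbb R)$, so
$$\int e_i(z)^{2j}dz\le\sqrt{2\pi/j}.\tag{8}$$
As $\sum_ie_i(z)^2\le1$, Jensen's inequality gives $v^\ell\le\sum_i\lambda_i^\ell e_i(z)^2$. Thus $\int v^\ell\le\sqrt{2\pi}$, which proves (7) for bounded $m$.

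Now let $m$ be large, so that $\ell=\log m$. If $\lambda_2\ge1/2$, then $v^\ell\le\lambda_1^\ell\le1-m^{-\log2}$. Hence
$$\int v^m\le\sqrt{2\pi}\exp\big(-(m/\ell-1)m^{-\log2}\big)\le C/\sqrt m .$$
If $\lambda_2<1/2$, then $v\le(1+e_1(z)^2)/2$. The set where $e_1(z)^2\le1/2$ contributes at most $\sqrt{2\pi}(3/4)^{m-\ell}$. Elsewhere, use $(1+t)/2\le t^{1/3}$ for $t\in[1/2,1]$, and then (8) with $j=\lfloor m/3\rfloor$. This proves (7).

*The operator case.* For positive semidefinite matrices $P_i,R_i$ and $p\ge1$,
$$\Big\|\sum_iP_i\otimes R_i\Big\|_p\le\max_i\|P_i\|_p\,\Big\|\sum_iR_i\Big\|_p .$$
This is Lemma 2 and equation (15) of King (2003), whose proof uses only positivity. It extends to integrals of trace-class operators by approximation in trace norm.

Let $\ell'$ and $m'$ be the conjugate exponents. Put $P_z=(X(z)/\|X(z)\|_\ell)^{\ell-1}$, with $P_z=0$ if $X(z)=0$. Then $\|P_z\|_{\ell'}\le1$. For continuous $\phi\ge0$ of compact support,
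$$\int\phi(z)\|X(z)\|_\ell\,dz=\operatorname{Tr}\Big(X\int\phi(z)P_z\otimes k_zk_z^*\,dz\Big)\le\|X\|_\ell\Big\|\int\phi(z)k_zk_z^*\,dz\Big\|_{\ell'}.$$
The last norm is the supremum of $\int\phi v$ over the operators $Y$ above. By (7), it is at most $\|\phi\|_{L^{m'}}(C/\sqrt m)^{1/m}$. Take the supremum over $\phi$. ∎

**Lemma B.2.** *Suppose $u\ge1$ is not feasible and $\sum_j\min(1,u\rho_j)\le u^2$. Then every algorithm with $N$ noiseless evaluations has $\mathbb Ef(\hat x)\le Cu$.*

*Proof.* If the first condition in (1) fails, use (6) and Lemma A.1(a). Suppose the second fails. Put $\bar\beta=\max(1,\beta(u))$, $J=\{j:u\rho_j>\bar\beta\}$ and $n=|J|$. Then $n\le u^2$ and
$$\log N+n\log\bar\beta+\sum_{j\notin J}\log_+(u\rho_j)\le u^2.\tag{9}$$
Thus $M(\rho_{J^c})\le7u$, and we may assume $n\ge1$.

Set $m=2+u^2/\bar\beta^4$ and $p=12u^2\ge4m$. Below, $x$ ranges over the box with half-widths $\rho_{J^c}$. By concentration,
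$$\mathbb E\sup_x|g(k_x)|^p\le(Cu)^p.\tag{10}$$

*Smoothing.* Put $\tau=1/(2u)$ and $\tilde k_z=k_{z/\sqrt{1-2\tau^2}}$ for $z\in\mathbb R^n$. Let $Q_{x'}$ be the law $\mathcal N(x',\tau^2I)$, whose density is at most $u^n$. The vectors
$$(1-2\tau^2)^{-n/4}\int\tilde k_z\,Q_{x'}(dz)$$
have the same inner products as the $k_{x'}$. We use them as features for the variables in $J$. The prefactor is at most $e^{n\tau^2}\le2$.

Define
$$w_t(z)=(I\otimes\tilde k_z)^*w_t,\qquad Y(z)=\sup_x\Big|\sum_{t\le N}\zeta_t\langle w_t(z),k_x\rangle\Big|.$$
The posterior mean at $(x,x')$ is at most $2\int Y\,dQ_{x'}$. Jensen's inequality gives
$$\mathbb Ef(\hat x)\le2\Big(u^n\int\mathbb EY(z)^p\,dz\Big)^{1/p}.\tag{11}$$

Let $v_t(z)\le1$ be the operator norm of $\sum_{i\le t}w_i(z)w_i(z)^*$. It is nondecreasing in $t$ and is determined before observation $t$. By Lemma B.1 and (5), every run satisfies
$$\int v_N(z)^m\,dz\le\mathcal V:=(C/\sqrt m)^nN^{m/\ell}.\tag{12}$$

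*Adaptivity.* Fix $z$. For $i\ge0$, define $Y_i(z)$ like $Y(z)$, keeping only the times with $4^{-i-1}<v_t(z)\le4^{-i}$. Then $Y\le\sum_iY_i$. We claim that
$$\mathbb EY_i(z)^p\le2^{-ip}(Cu)^p\,\mathbb P\big(v_N(z)>4^{-i-1}\big).\tag{13}$$
If $v_N(z)\le4^{-i-1}$, then $Y_i(z)=0$. Otherwise, condition on the information available just before the first observation $t$ with $v_t(z)>4^{-i-1}$.

Let $\Gamma$ be the sum of $w_t(z)w_t(z)^*$ over the retained times. Then $\Gamma\preceq4^{-i}I$. For finitely many points $x$, let $U$ be the vector of retained sums. Given the whole run, draw a centered Gaussian vector $U'$ with covariances $\langle k_x,(4^{-i}I-\Gamma)k_{\tilde x}\rangle$.

For each $\lambda$, multiply $e^{\mathrm i\langle\lambda,U\rangle}$ by the exponential of half the predictable variance of $\langle\lambda,U\rangle$. The result is the final value of a bounded martingale that starts at 1. It follows that $U+U'$ has the characteristic function of $(2^{-i}g(k_x))_x$. Since $U'$ is conditionally centered, Jensen's inequality and (10) bound the conditional moment of $\|U\|_\infty^p$ by $2^{-ip}(Cu)^p$. Passing to a dense set of points proves (13).

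By Markov's inequality, (12) and $p\ge4m$,
$$\int\mathbb EY_i(z)^p\,dz\le2^{(1-i)p/2}(Cu)^p\,\mathcal V.$$
Minkowski's inequality and (11) now give $\mathbb Ef(\hat x)\le Cu(u^n\mathcal V)^{1/p}$.

*Parameters.* We have $u/\sqrt m\le\bar\beta^2$, and so $\log(2+u)\le C\ell\bar\beta^2$. Therefore $\log N\le2\bar\beta^2\log(2+u)\le C\ell\bar\beta^4$. Together with (9), this yields
$$\log(u^n\mathcal V)\le n\log(C\bar\beta^2)+\log N+\frac{u^2\log N}{\ell\bar\beta^4}\le Cu^2 .$$
Since $p=12u^2$, the lemma follows. ∎

*Proof of the upper bound.* Assume $\rho\neq0$ and put $u=2\max(G_N,\Psi_N)$. This value is not feasible. Since $V_N\le\sqrt N$, we may assume $u<\sqrt N$.

Let $a=\min(\rho,1/u)$. Then $|a|\le1$, because otherwise $a/|a|$ would give $G_N\ge u$. Put $I=\{j:\rho_j\ge N^{-1/2}\}$ and $\varrho=|\rho_{I^c}|$. The definition of $G_N$ gives
$$\sum_{j\in I}\min(\rho_j,1/u)+\varrho^2\sqrt N\le u.\tag{14}$$

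Write $e(x)=\exp(-\frac12\sum_{j\notin I}\rho_j^2x_j^2)$ and
$$f(x)=f(x_I,0)+(e(x)-1)f(x_I,0)+f_1(x).$$
The process $f_1$ is uncorrelated with $f(\cdot,0)$, hence independent of it. Its variance is $1-e(x)^2\le\varrho^2$.

Condition on $f(\cdot,0)$ and apply (5) to $f_1$. This gives $\mathbb Ef_1(\hat x)\le\varrho^2\sqrt N/\sigma$. The middle term has expectation at most $\frac12\varrho^2\mathbb E\|\mu_N\|\le\frac12\varrho^2\sqrt N$. Both are at most $Cu$ by (14).

For the first term, regard $f_1$ and the noise as internal randomness. The algorithm then makes $N$ noiseless evaluations of $f(\cdot,0)$. If $u\ge1$, Lemma B.2 applies to $\rho_I$ by (14). If $u<1$, then $|a|\le1$ forces $a=\rho$, and comparison with a linear process gives $M(\rho_I)\le\|\rho_I\|_1\le u$. ∎

## C Proof of the lower bound in Theorem 5.1

In the next two lemmas, $F$ is an $r$-field of amplitude $A\in[1/4,1]$ on $[-1,1]^B$, observed with noise variance at most $\sigma^2$. The vector $h\in[0,1]^B$ is fixed, and $s=r\circ h$.

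**Lemma C.1.** *The output $\hat z$ of $\mathrm{Ascent}(F,h,T)$ satisfies*
$$\mathbb EF(\hat z)\ge c\sum_b e^{-2(|s|^2-s_b^2)}\psi_T(s_b).$$

*Proof.* Condition on the signs $\xi^t$, and let $\Phi$ be the normal distribution function. Given $Y$, the output is $h\circ\eta$ with probability $\prod_b\Phi(\eta_bY_b)$. Gaussian integration by parts gives
$$\mathbb EF(\hat z)=\sum_b\sum_{\eta\in\{\pm1\}^B}\eta_b\operatorname{Cov}(F(h\circ\eta),Y_b)\,\mathbb E\Big[\Phi'(Y_b)\prod_{b'\ne b}\Phi(\eta_{b'}Y_{b'})\Big].$$
Put $p_b=1-e^{-2s_b^2}$. For all values of the other signs, the product form of the kernel gives
$$\sum_{\eta_b=\pm1}\eta_b\operatorname{Cov}(F(h\circ\eta),Y_b)\ge A^2Tp_b\,e^{-2(|s|^2-s_b^2)}.$$
Summing over the other signs leaves $\mathbb E\Phi'(Y_b)=(2\pi(1+\operatorname{Var}Y_b))^{-1/2}$.

The average of $\operatorname{Var}Y_b$ over the $\xi^t$ is at most $T(1+\sigma^2)+T^2p_b$. Apply Jensen's inequality, and note that $Tp_b/\sqrt{T+T^2p_b}\asymp\psi_T(s_b)$. ∎

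**Lemma C.2.** *The expected values of the two outputs of $\mathrm{Taylor}(F,h)$ sum to zero. If $B$ exceeds a constant, $5\le q\le B^{1/10}$ and $|s|^2\le q/200$, then the first output has expected value at least $M(s)/8-1$.*

*Proof.* The first claim follows by negating $F$ and the noise. For the second, it suffices to bound $\mathbb E\sup(F^h-P)+\mathbb E\sup(P-F^h)$.

The absolute coefficients of the observed averages in $P(z)$ sum to at most $2B^{3q}$. So the noise contributes at most $CB^{-q}\sqrt{q\log B}=o(1)$ as $B\to\infty$.

For the noiseless part, use the spectral representation, with independent frequencies $w_b\sim\mathcal N(0,s_b^2)$. A linear functional of $F^h$ has $L^2$ norm equal to $A$ times the $L^2$ norm of its multiplier. Put
$$t(z)=\sum_bz_bw_b,\qquad\tilde t(z)=\sum_bz_b\frac{\sin(\delta w_b)}\delta.$$
The multiplier of $F^h(z)-P(z)$ is
$$(e^{\mathrm it}-e^{\mathrm i\tilde t})+R(\tilde t),\qquad R(y)=e^{\mathrm iy}-\sum_{i\le q}\frac{(\mathrm iy)^i}{i!}.$$

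We have $|t-\tilde t|\le\delta|w|^2$ on the cube. Thus the first term has directional derivatives at most $\delta|w|^2(1+|w|)$, whose $L^2$ norm is at most $C\delta q^2$. By comparison with a linear process, it contributes at most $C\delta q^2B=o(1)$.

The summands of $\tilde t$ are independent, symmetric, and bounded in absolute value by those of $t$. Hence $\|\tilde t(z)\|_{L^p}\le\sqrt p\,|s\circ z|$ for even $p$. Also $|R(y)|\le|y|^{q+1}/(q+1)!$ and $|R'(y)|\le|y|^q/q!$. Since $2e|s|/\sqrt q\le1/2$, the Cauchy–Schwarz inequality gives
$$\|R(\tilde t(z))-R(\tilde t(z'))\|_{L^2}\le2^{1-q}\min(1,|s\circ(z-z')|).$$
By (4) and Sudakov–Fernique, this term contributes at most $2^{3-q}AM(s)\le AM(s)/4$ in total. As $\mathbb E\sup F^h=AM(s)$, the claim follows. ∎

*Proof of the lower bound.* Lemma C.1 gives $V_N\ge cG_N$. Let $u>0$ be feasible. We show that $V_N\ge cu$. Put $J=\{j:u\rho_j>1\}$, which is nonempty, and let $K\ge K_0$ be a large constant.

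**Case 1: $|J|\ge u^2/K$.** If $u\ge1$, set $a_j=1/u$ on $\min(|J|,\lfloor u^2\rfloor)$ elements of $J$. If $u<1$, set $a_j=1$ on one element. In both situations,
$$G_T\ge\min(u,\sqrt T)/K\qquad\text{for all }T\ge1.\tag{15}$$
Take $T=N$.

In the remaining cases $|J|<u^2/K$, so $u^2>K$.

**Case 2: $|J|<u^2/K$ and $u^2\le2\log N$.** Here $N$ is large and $\lceil e^{u^2/8}\rceil\le\lfloor\sqrt N\rfloor$. By Lemmas A.1(b) and A.2, the random search branch has value at least $cu$.

**Case 3: $|J|<u^2/K$ and $u^2>2\log N$.** Put $\beta=\beta(u)$ and $t_j=\log_+\min(u\rho_j,\beta)$. By (1),
$$\sum_{j\in J}t_j\ge u^2/2,\qquad e^{K/2}\le\beta\le u.\tag{16}$$
Let $B$ be a power of two in $[u^{40},2u^{40}]$. Then $q\ge\lfloor\beta^2/410\rfloor$ is large. Also $q\le L\le u^4$, so $L^{10}\le B\le N^{1/100}$.

We use the following claim, with $C_1$ as in Proposition 3.1. *If $r\in[0,\infty)^B$ satisfies $\sum_b\log(1+\min(ur_b,\beta))\ge u^2/10$, then some $\lambda\in\Lambda_B$ satisfies*
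$$|r^\lambda|^2\le\frac q{200C_1},\qquad\sum_b\log(1+ur_b^\lambda)\ge cu^2,\tag{17}$$
*with $c$ independent of $K$.*

To prove it, let $\lambda_1$ be the smallest element of $\Lambda_B$ that is at least $\beta/u$. Let $\lambda\le\lambda_1$ be the largest element satisfying the first inequality. It exists because $|r^\lambda|\le1$ at $\lambda=B^{-1/2}$. If $\lambda=\lambda_1$, the second inequality follows from the hypothesis. Otherwise $u\lambda<\beta$ and $|r^\lambda|^2\ge|r^{2\lambda}|^2/4\ge c\beta^2$. Then use $\log(1+y)\ge y^2/\beta^2$ for $0\le y\le\beta$.

Apply the claim to $r=\rho_J$, padded with zeros, and choose $h$ with $r\circ h=r^\lambda$. Lemmas C.2 and A.1(c) give value at least $cu-1\ge cu/2$, using at most $B^{10q}\le\sqrt N$ evaluations. ∎

## D Proof of Proposition 3.1

A probe of size $h$ on $\mathcal A$ has scaled half-widths $a_b=hr_b\mathbf 1\{b\in\mathcal A\}$. Separating the monomials of degree one in $k_{a\circ\xi}$ gives
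$$y_S=A_Se^{-|a|^2/2}h\sum_{b\in\mathcal A}\gamma_{S,b}\xi_b+A_S\,g_S(\varphi(a\circ\xi))+\text{noise}.\tag{18}$$
The slopes $\gamma_{S,b}\sim\mathcal N(0,r_b^2)$ are independent. The vector $\varphi(x)$ is the part of $k_x$ of odd total degree at least 3. So the processes $g_S(\varphi(\cdot))$ are independent of the slopes, and
$$\|\varphi(a\circ\xi)\|^2=e^{-|a|^2}(\sinh|a|^2-|a|^2).$$

In the *linear model*, the middle term of (18) is replaced at every probe by a fresh Gaussian variable of the same variance. The next lemma shows that adaptive probes cannot distinguish the two models when each coordinate moves little, even if $|a|$ is not small.

**Lemma D.1.** *Suppose at most $n$ probes are made, each with $\|a\|_\infty\le\varepsilon\le1$ and with $a$ chosen before its signs are drawn. The total variation distance between the transcripts in the two models is at most $Cn\varepsilon^3$.*

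*Proof.* Condition on the slopes. Consider one field, and let $\mu$ and $X$ describe the current posterior of its nonlinear part, as in (5). Given the signs, the next observation is Gaussian in both models, with variance in $[\sigma_1^2,\sigma_1^2+1]$. The relative entropy of its true law with respect to its law in the linear model is at most
$$C\big(\langle\mu,\varphi\rangle^2+\langle\varphi,X\varphi\rangle\big).\tag{19}$$

Group the monomials by the set $O$ of coordinates with odd exponent. Then $\varphi(a\circ\xi)=\sum_O\varphi_O\prod_{b\in O}\xi_b$, where $|O|$ is odd and the vectors $\varphi_O$ are orthogonal. For $|O|\ge3$,
$$\|\varphi_O\|^2=e^{-|a|^2}\prod_{b\in O}\sinh a_b^2\prod_{b\notin O}\cosh a_b^2\le\varepsilon^6 .$$
For $O=\{b\}$, the inequalities $\sinh x\le x\cosh x$ and $\cosh x\le e^{x^2/2}$ give
$$\|\varphi_{\{b\}}\|^2\le a_b^2e^{-|a|^2}\big(e^{\varepsilon^2|a|^2/2}-1\big)\le\tfrac12a_b^2\varepsilon^2|a|^2e^{-|a|^2/2}.$$
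Each of these terms is at most $\varepsilon^4$, and their sum is at most $2\varepsilon^2$.

Let $\Pi$ project onto the monomials with exactly one odd exponent. We have shown that $\mathbb E_\xi\varphi\varphi^*\preceq\varepsilon^4\Pi+\varepsilon^6I$ and $\|\Pi\varphi\|^2\le2\varepsilon^2$. By (5), $\operatorname{Tr}X\le n$ and $\operatorname{Tr}\Pi X\le Cn\varepsilon^2$, and the same bounds hold for $\mathbb E\|\mu\|^2$ and $\mathbb E\|\Pi\mu\|^2$.

So (19) has expectation at most $Cn\varepsilon^6$. Sum over the probes and the fifteen fields by the chain rule, and apply Pinsker's inequality. ∎

*Proof of Proposition 3.1.* We first analyze Algorithm 2 in the linear model. All $o(1)$ terms are as $L\to\infty$. Put $\kappa_b=\max_S|\gamma_{S,b}|$.

*The tests.* Given the slopes and the past, $y_S$ is centered and sub-Gaussian, with variance proxy equal to its variance
$$\nu_S^2=\sigma_1^2+A_S^2e^{-|a|^2}\Big(h^2\sum_{b\in\mathcal A}\gamma_{S,b}^2+\sinh|a|^2-|a|^2\Big).$$
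Let $\mathcal E$ be the event that every completed test estimates every $\nu_S^2$ within a sufficiently small constant relative error. Bernstein's inequality and a union bound give $\mathbb P(\mathcal E)=1-o(1)$.

The function $e^{-x}(\sinh x-x)$ is increasing, is at most $x$, and exceeds $1/20$ at $x=1$. Therefore, on $\mathcal E$:

- a passed test implies $\nu_S^2\le\sigma_1^2+A_0^2/20$ for all $S$, and hence $|a|\le1$;
- a failed test implies $h^2\sum_{b\in\mathcal A}(\kappa_b^2+r_b^2)\ge c$.

*The scores.* After an accurate passed test, the fifteen averages in the score of $b$ have means $A_Se^{-|a|^2/2}\gamma_{S,b}$. The largest absolute mean lies in $[c\kappa_b,\kappa_b]$. For large $K_1$, the errors have variance proxy at most $\theta^2/(32\log L)$. So $b$ is removed at a level $\theta\ge2\kappa_b$ with probability at most $30L^{-4}$. Since $\mathbb P(\kappa_b>10r_b)\le30e^{-50}$,
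$$\mathbb P\big(\theta_b>20\max(r_b,B^{-1/2}),\ \mathcal E\big)\le1/100.\tag{20}$$

Let $\mathcal A_\theta$ be the active set at the start of level $\theta$. At $\theta=B^{-1/2}$, let it be the final active set. It is empty if the algorithm has already aborted. Below the top level, membership requires survival at level $2\theta$, so
$$\mathbb P(b\in\mathcal A_\theta,\ \mathcal E\mid\gamma)\le Ce^{-c\kappa_b^2/\theta^2}.\tag{21}$$
Averaging over the fifteen slopes gives
$$\mathbb P(b\in\mathcal A_\theta,\ \mathcal E)\le C(1+r_b^2/\theta^2)^{-15/2}.\tag{22}$$
This also holds at the top level, where $\theta\ge r_b$.

*The budget.* After $i$ halvings, $(h\theta)^{-2}\ge4^iB/L$. The tests of a level therefore cost at most $C(h\theta)^{-2}$ probes, where $h$ is the last size tried. On $\mathcal E$, level $\theta$ uses at most
$$C\log L\Big(\theta^{-2}+\frac BL+\theta^{-2}\sum_{b\in\mathcal A_\theta}(\kappa_b^2+r_b^2)\Big)$$
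probes. The first two terms in the parentheses sum to at most $2B$ over the levels.

For the third term, use (21) and $\sum_\theta\theta^{-2}e^{-c\kappa^2/\theta^2}\le C/\kappa^2$. A bucket with $r_b>0$ contributes at most $C+C\,\mathbb E(r_b^2/\kappa_b^2)\le C$ in expectation, over all levels together. A bucket with $r_b=0$ contributes nothing. By Markov's inequality, for large $K_2$ the algorithm aborts with probability at most $1/100+o(1)$.

*The conclusion.* If the algorithm does not abort, then $b\in\mathcal A_{\theta_b}$. By (22),
$$\mathbb E[r_b^2/\theta_b^2;\ \mathcal E,\text{ no abort}]\le C.$$
Since $s_b\le r_b^\lambda\max(1,r_b/\theta_b)$, Markov's inequality gives $|s|^2\le C_1|r^\lambda|^2$ outside a further event of probability $1/100$.

If $\theta_b\le20\max(r_b,B^{-1/2})$, then $s_b\ge r_b^\lambda/20$, because $\lambda\ge B^{-1/2}$. By (20), these buckets carry half of the weight outside a further event of probability $1/50$. Take $C_1\ge20$. Both conclusions then hold in the linear model with probability at least $0.9$.

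*The true model.* Put $\varepsilon=\sqrt L\,B^{-2/5}$. A probe at level $\theta$ has $\|a\|_\infty>\varepsilon$ only if some $b\in\mathcal A_\theta$ has $r_b>\theta B^{1/10}$. By (22), in the linear model this happens with probability at most $CB^{-1/2}+o(1)$.

In both models, stop the run before the first such probe. Lemma D.1 bounds the distance between the stopped transcripts by
$$CB\log L\cdot L^{3/2}B^{-6/5}\le CL^{-1/2}\log L=o(1).$$
The event that the run is not stopped and both conclusions hold is determined by the stopped transcript. Its probability in the true model is therefore at least $1/2$. ∎

## E Proofs of Proposition 4.1 and Theorem 5.2

*Proof of Proposition 4.1.* The first two branches make at most $N$ evaluations. In the third, $|\Lambda_B|\le L$, and only $O(\log L)$ values of $\lambda$ have $T_\lambda=B$. So step 3(b) makes at most $CB_*\log L\le N/2$ evaluations when $c_*$ is small. Steps 3(c) and 3(d) make $O(L^2\sqrt N)$ evaluations. In the fast version, empty buckets need not be stored, so each evaluation requires $O(D)$ operations. ∎

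*Proof of Theorem 5.2.* Write $v=\mathbb Ef(\hat x)$. Every branch has nonnegative value. For the first two branches, this follows from Lemmas C.1 and A.2.

For the third, condition on the split, the hashes and all runs of Algorithm 2. This does not change the law of $F_\emptyset$ given the split. Averaging over the final reserved signs turns $f$ into $F_\emptyset$. By Lemmas C.1 and C.2, the expected values of the candidates have a nonnegative sum. By Lemma A.2, the conditional value of the branch is nonnegative. It is also at least the conditional value of any one candidate minus $o(1)$, uniformly as $N\to\infty$.

**Step 1: the split.** Let $\tau$ be the sum of $\rho_j^2$ outside the four largest entries. Let $\Omega$ be the event that the sum of $\rho_j^2$ is at least $1/200$ in each of the five groups. We claim that $\tau\ge1$ implies $\mathbb P(\Omega)\ge5^{-5}$.

This is clear if five entries have $\rho_j^2\ge1/200$. Otherwise, the share of $\tau$ in one group has mean $\tau/5$ and variance at most $\tau/1000$. By Chebyshev's inequality, all five shares are at least $\tau/10$ with probability at least $1/2$.

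The event $\Omega$ is symmetric in the groups. So if $\tau\ge1$, then for any fixed nonnegative weights on the variables,
$$\mathbb P(\Omega\text{ holds and }W\text{ carries at least a fifth of the weight})\ge5^{-6}.\tag{23}$$
On $\Omega$, Proposition 3.1 applies to each run of Algorithm 2, since $|r|\le N^{\log N}\le2^LB^{-1/2}$.

**Step 2: $v\ge cG_B(\rho)$ for $B=B_*$.** Suppose first that $\tau<1$. For each $j$, with probability at least $2^{-5}$ the dropout branch keeps $j$ and drops every other variable among the four largest. Lemma C.1 gives $v\ge c\sum_j\psi_N(\rho_j)\ge cG_B(\rho)$.

Now suppose that $\tau\ge1$. Then $G_B(\rho)\ge1$, so an additive $o(1)$ is harmless. Let $a$ attain $G_B(\rho)$, and condition on a split as in (23) for the weights $\psi_B(a_j)$.

Let $b(j)$ be the bucket of $j$, and let $\bar a_b^2$ be the sum of $a_j^2$ over bucket $b$. Then $\bar a\le r$, $|\bar a|\le1$ and $\mathbb E\bar a_{b(j)}^2\le a_j^2+1/B$. By Jensen's inequality,
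$$\mathbb EG_B(r)\ge\mathbb E\sum_{j\in W}\frac{a_j^2}{\sqrt{\bar a_{b(j)}^2+1/B}}\ge\sum_{j\in W}\frac{a_j^2}{\sqrt{a_j^2+2/B}}\ge cG_B(\rho).\tag{24}$$

Fix $r$. Let $\lambda$ be the largest element of $\Lambda_B$ with $|r^\lambda|\le1$, and put $G'=\sum_b\psi_B(r_b^\lambda)$. We claim that $G_B(r)\le5G'$.

This is immediate if $\lambda\ge1$. Otherwise $|r^\lambda|^2\ge|r^{2\lambda}|^2/4>1/4$, and so $G'\ge|r^\lambda|^2/\lambda\ge1/(4\lambda)$. In a vector attaining $G_B(r)$, the entries at most $\lambda$ contribute at most $G'$. The others contribute at most $1/\lambda\le4G'$. This proves the claim.

If $\lambda>LB^{-1/2}$, consider also the largest $\lambda'\in\Lambda_B$ with $\lambda'\le LB^{-1/2}$. A bucket with $r_b\le\lambda'$ makes its full contribution to $G'$ at $\lambda'$, where $T_{\lambda'}=B$. A bucket with $r_b>\lambda'$ has $r_b^\lambda\ge\sqrt{L/B}$, so $\psi_{T_\lambda}(r_b^\lambda)=\psi_B(r_b^\lambda)$. In every case, some $\lambda\in\Lambda_B$ satisfies
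$$|r^\lambda|\le1,\qquad\sum_b\psi_{T_\lambda}(r_b^\lambda)\ge G_B(r)/10 .$$
Apply Proposition 3.1 with $\omega_b=\psi_{T_\lambda}(r_b^\lambda)$, and then Lemma C.1. With probability at least $1/2$, this candidate has conditional value at least $cG_B(r)$. Together with (23) and (24), this proves Step 2.

**Step 3: the term $\Psi_N$.** Let $u>0$ be feasible, and follow the cases of Section C. In Case 1, (15) and Step 2 give $v\ge c\min(u,\sqrt{B_*})$. In Case 2, random search gives $v\ge cu$.

In Case 3, (16) shows that the $t_j$ outside the four largest entries sum to at least $u^2/2-4\log u\ge u^2/4$. Since $(u\rho_j)^2\ge4t_j$, we have $\tau\ge1$. Apply (23) with weights $t_j$.

Step 3(c) includes the value of $B$ chosen in Case 3. Since $B\ge|J|^2$, its hash is injective on $J\cap W$ with probability at least $1/2$. The resulting $r$ then satisfies the hypothesis of the claim in Case 3. Fix $\lambda$ as in (17), and apply Proposition 3.1 with $\omega_b=\log(1+ur_b^\lambda)$. By concavity, with probability at least $1/2$,
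$$|s|^2\le q/200,\qquad\sum_b\log(1+us_b)\ge cu^2 .$$
Lemmas C.2 and A.1(c) give $v\ge cu$.

We have proved that Algorithm 1 satisfies
$$v\ge c\big(G_{B_*}+\min(\Psi_N,\sqrt{B_*})\big).$$
For $B_*\le T\le N$, we have $G_{B_*}\ge\sqrt{B_*/T}\,G_T$ and $\Psi_T\le\min(\Psi_N,\sqrt T)$. Theorem 5.1 therefore gives $v\ge c\sqrt{B_*/T}\,V_T$. The choices $T=\lfloor N/\log\log N\rfloor$ and $T=N$ prove (2) and (3).

**Step 4: the fast version.** Only Case 3 used step 3(c). In that case, decrease the $t_j$ until they sum to $u^2/2$, and put $a_j=\sqrt{t_j}/u$. Then $a\le\rho$, $|a|^2=1/2$ and $a_j\le\sqrt{\log\beta}/u$. Since $\log\beta\le\log\log N$ and $u\le\sqrt N$,
$$G_{B_*}\ge\frac12\min\Big(\frac u{\sqrt{\log\beta}},\sqrt{B_*}\Big)\ge\frac{cu}{\sqrt{\log\log N}}.$$
With Step 2, this proves (3) for the fast version. ∎

## F Proof of Corollary 6.1

(a) The definition gives $G_N\asymp1+D\min(\alpha,\alpha^2\sqrt N)$. Since $\log_+y\le y^2/2$, a feasible $u$ satisfies $u^2\le d\log_+u+u^2/2$. Hence $\Psi_N\le C$.

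(b) Taking $a_j=D^{-1/2}$ and using Cauchy–Schwarz gives $G_N=\sqrt D$. Put $\kappa=\log N/\log D$ and $x=\min(\alpha^2D,\kappa)\in[1,D]$.

Let $u\ge\sqrt D$ be feasible. The first condition in (1) reads
$$u^2\le d\log u+\frac D2\log(\alpha^2D)+\frac D2\log\frac{u^2}D,$$
which implies $u^2\le CD\log(1+\alpha^2D)$. Since $\beta(u)^2\le\kappa$, the second condition gives $u^2\le\kappa\log D+\frac D2\log\kappa$. This is at most $CD\log(1+\kappa)$ when $\kappa\le D$. Therefore $\Psi_N^2\le CD\log(1+x)$.

If $x$ is bounded, $G_N$ provides the matching lower bound. If $x$ is large, put $u^2=\frac D8\log x$. Then $u\alpha\ge\sqrt x$ and $\beta(u)^2\ge x/2$. Both sums in (1) are at least $\frac D4\log(x/2)\ge u^2$, so $u$ is feasible.

Theorem 5.1 completes the proof for finite $N$. Repeated evaluation on finer and finer grids shows that $V_N\to\mathbb E\max f$, which gives the case $N=\infty$. ∎
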